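# On the Trade-off between Intact and Defective Objects in Group Testing with an Unknown Number of Defectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ objects is essential (defective) or non-essential (intact), and a query tells whether a chosen set contains an essential object. We consider deterministic adaptive strategies that are not told the number $k$ of essential objects. Such strategies achieve the prices $(g,d)$ if they ask at most $g(n-k)+dk+o(n)$ queries on every input. The pair strategy analyzed by Fischer, Klasner, and Wegener achieves $(1/2,2)$. We show that every improvement of its first price, however small, raises the second price to at least $9/4$, and that this constant is best possible. More precisely, the optimal price $d^*(g)$ is determined for all $g\ge 2/5$, and it equals $3-\frac32g$ for $2/5\le g<1/2$. For $1/3\le g<2/5$ this formula fails, and we determine $d^*(g)$ up to $1/20$. There is a further jump at $g=1/3$. The lower bounds hold for queries of arbitrary size, while the strategies use at most three objects per query. As a consequence, we obtain the optimal worst case excess per object over the Shannon code length for every defect probability $p\in[1/5,1/2]$.

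**Keywords:** Group testing, Adversary strategies, Lower bounds, Pointwise redundancy, Query learning.

## 1. INTRODUCTION

Group testing goes back to Dorfman (1943). A learner has to find the essential objects among $n$ given ones. A query is a set of objects, and its answer is 1 if the set contains an essential object and 0 otherwise. Large queries dispose of non-essential objects cheaply, but they make each essential object expensive to locate. This paper is about the exact form of that trade-off.

Exact results in group testing often concern the point where individual testing stops being optimal. If the objects are essential independently with probability $p$, this cut-off point is $p=\frac12(3-\sqrt5)$ for the average number of queries (Ungar (1960)). For the worst case with a known number $k$ of essential objects, Hu, Hwang, and Wang (1981) conjectured the cut-off point $k/n=1/3$. Riccio and Colbourn (2000) proved that it is asymptotically at most $1-\log_32\approx0.369$.

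Fischer, Klasner, and Wegener (1997) proved the conjecture for queries of size at most 2. Their upper bound comes from the *pair strategy*, which asks a pair and, after the answer 1, one of its two objects. They point out that it works without knowing $k$, at a cost of $1/2$ per non-essential and $2$ per essential object. They also explain the obstacle to their lower bound for larger queries. Their adversary keeps its unresolved queries disjoint, and it gives away too much whenever a new query meets an old one.

We ask how far the two costs of the pair strategy can be improved. Throughout, a *strategy* is deterministic and adaptive, and it has to identify each of the $2^n$ possible inputs. The *prices* $(g,d)$ are *achievable* if there are strategies, one for each $n$, that ask at most
$$g(n-k)+dk+o(n)$$
queries on every input with $k$ essential objects, uniformly in $k$. Let $d^*(g)$ be the infimum of all $d$ such that $(g,d)$ is achievable.

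Individual testing achieves $(1,1)$. Binary splitting in the manner of Hwang (1972) achieves $(2^{-s},s+1)$ for all integers $s\ge0$, see Aldridge (2019). Allemann (2013) improved on binary splitting by queries that combine part of a positive query with new objects, and our strategies use this idea of his. Strategies for unknown $k$ are also studied in competitive group testing (Du and Hwang (1993), Scheidweiler and Triesch (2020)), where they are compared with the optimum for known $k$.

We are aware of two earlier lower bounds that apply for $g<1$. An adversary with disjoint queries gives $d^*(g)\ge2$. Kraft's inequality for the decision tree gives $2^{-g}+2^{-d}\le1$, that is, $g>0$ and
$$d^*(g)\ge\kappa(g):=-\log(1-2^{-g}). \tag{1}$$
All logarithms are binary. We have $\kappa(1/2)\approx1.77$, $\kappa(2/5)\approx2.05$, and $\kappa(1/3)\approx2.28$.

Table 1 collects the bounds proved in this paper. Its first two lines follow from known arguments.

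| range | lower bound on $d^*(g)$ | upper bound on $d^*(g)$ |
|---|---|---|
| $g\ge1$ | $1$ | $1$ |
| $1/2\le g<1$ | $2$ | $2$ |
| $2/5\le g<1/2$ | $3-\frac32g$ | $3-\frac32g$ |
| $5/14\le g\le2/5$ | $(10-g)/4$ | $(8-2g)/3$ |
| $1/3\le g\le5/14$ | $(10-g)/4$ | $(13-2g)/5$ |
| $g<1/3$ | $5/2$ | |

Table 1: The optimal price of an essential object.

Thus $d^*$ jumps from $2$ to $9/4$ when $g$ falls below $1/2$. It jumps again at $1/3$, since $d^*(1/3)\le37/15<5/2$. On $[1/3,2/5)$ the two bounds differ by at most $1/20$, and the upper bound is smaller than $3-\frac32g$. Hence $2/5$ is the true end of the linear piece.

Section 2 contains the strategies. In Section 3 we present an adversary that lets its unresolved queries overlap in an arbitrary graph and gives the matching lower bound. Section 4 establishes the jump at $1/3$. In Section 5 we apply the results to the statistical and the combinatorial setting.

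## 2. LEARNING STRATEGIES WITH OVERLAPPING QUERIES

Our learners and adversaries use the same bookkeeping. After $t$ queries, $G$ objects are *classified* as non-essential and $D$ objects as essential. There is also a family $L$ of *live sets*. Each consists of at least two unclassified objects and is known to contain an essential one.

An object classified as non-essential is removed from all live sets. If a live set shrinks to one object, that object is classified as essential. When an object is classified as essential, all live sets containing it are discarded.

The *degree* of an unclassified object is the number of live sets containing it. The object is *free* if its degree is 0, and *bound* otherwise. An object of degree 1 is an *end* if its live set is a pair, and it is *loose* if its live set is larger. *Components* are the connected components of the hypergraph $L$. A live set is *isolated* if it forms a component by itself.

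The learners meet the following components.

- $P_m$ is a path of $m$ pairs.
- $S_{hij}$ is a triple with disjoint paths of $h$, $i$, and $j$ pairs, called *legs*, attached to its three objects. In particular, $S_{000}$ is an isolated triple.
- $X_1$ and $X_2$ arise from $S_{100}$ and $S_{110}$, respectively, by adding a triple made of one loose and two new objects.
- $J_i$ arises from disjoint copies of $S_{100}$ and $S_{i00}$ by adding a pair, the *link*, made of one loose object from each.

Put $\varepsilon=d-2$ and define the *balance*
$$b=t-|L|-gG-dD.$$
If a query of size at least 2 is answered by 1, the learner makes it a live set, and $b$ does not change. The answer 1 to a query of size 1 adds $1$ to $b$, and the answer 0 to a query $Q$ adds $1-g|Q|$. In addition, each object classified as essential adds $s-d$, where $s$ is the number of live sets discarded with it.

Table 2 lists the rules of our strategies. For both answers it gives the change of $b$, followed by what remains of the components on the left.

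| rule | components | query | answer 0 | answer 1 |
|---|---|---|---|---|
| 1 | none | three free objects | $1-3g$; none | $0$; $S_{000}$ |
| 2 | $P_1$ | an end | $-g-\varepsilon$; none | $-\varepsilon$; none |
| 3 | $P_2$ | an end and a free object | $1-2g-\varepsilon$; none | $0$; $P_3$ |
| 4 | $P_3$ | an end | $1-g-\varepsilon$; $P_1$ | $-\varepsilon$; $P_2$ |
| 5 | $S_{000}$ | a loose and a free object | $1-2g$; $P_1$ | $0$; $S_{100}$ |
| 6 | $S_{100}$ | a loose and a free object | $1-2g$; $P_2$ | $0$; $S_{110}$ |
| 7 | $S_{110}$ | the loose and a free object | $1-2g$; $P_3$ | $0$; $S_{111}$ |
| 8 | $S_{111}$ | an end | $1-g-\varepsilon$; $P_1,P_1$ | $-\varepsilon$; $S_{110}$ |
| 9 | $P_4$ | the middle object | $1-g-2\varepsilon$; none | $1-\varepsilon$; $P_1,P_1$ |
| 10 | $S_{110}$ | the loose and two free objects | $1-3g$; $P_3$ | $0$; $X_2$ |
| 11 | $X_2$ | an end | $1-g-\varepsilon$; $P_1,S_{000}$ | $-\varepsilon$; $X_1$ |
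| 12 | $X_1$ | the common object of the triples | $1-g$; $P_1,P_2$ | $1-\varepsilon$; $P_1$ |
| 13 | $J_0$ | the link object in the triple with the leg | $1-g-\varepsilon$; $P_2$ | $1-\varepsilon$; $P_1,S_{000}$ |
| 14 | $J_1$ | an end | $1-g-\varepsilon$; $S_{110}$ | $-\varepsilon$; $J_0$ |
| 15 | $S_{100},S_{100}$ | a loose object from each | $1-2g$; $P_2,P_2$ | $0$; $J_1$ |
| 16 | $S_{100},S_{100}$ | an end and a free object | $1-2g-\varepsilon$; $S_{100}$ | $0$; $S_{100},S_{200}$ |
| 17 | $S_{100},S_{200}$ | the end of $S_{200}$ and a free object | $1-2g-\varepsilon$; $S_{100},S_{000}$ | $0$; $S_{100},S_{300}$ |
| 18 | $S_{100},S_{300}$ | a loose object from each | $1-2g$; $P_2,P_4$ | $0$; $J_3$ |
| 19 | $J_3$ | the end of the long leg and a free object | $1-2g-\varepsilon$; $J_1$ | $0$; $J_4$ |
| 20 | $J_4$ | the middle object of the long leg | $1-g-2\varepsilon$; $J_0$ | $1-\varepsilon$; $P_1,J_1$ |

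Table 2: The rules of the learner.

**Algorithms A, B, and C:** Algorithm A uses Rules 1–8. Algorithm B uses Rules 1–5 and 9–15. Algorithm C uses Rules 1–5, 9–14, and 16–20. Initially all objects are free, and the following is repeated.

a) If fewer than three objects are free, test all unclassified objects individually and stop.

b) Otherwise apply one of the rules. Rule 2 has priority, and Rule 1 is used only if no other rule applies.

Only Algorithm A is needed for the exact part of Table 1.

**Theorem 1:** In each of the following cases, $g(n-k)+dk+O(1)$ queries of size at most 3 suffice on every input.

i) $2/5\le g\le1/2$ and $d=3-\frac32g$ (Algorithm A).

ii) $5/14\le g\le2/5$ and $d=(8-2g)/3$ (Algorithm B).

iii) $1/3\le g\le2/5$ and $d=(13-2g)/5$ (Algorithm C).

**Proof:** In Algorithm C, the components $S_{200}$ and $S_{300}$ occur only together with a copy of $S_{100}$. Hence, in all three algorithms, Rule 1 is used only if $L$ is empty or is a single copy of $S_{100}$. No other rule increases the number of components different from $P_1$. So there are always at most two such components and at most two copies of $P_1$. In particular, step a) costs $O(1)$ queries.

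We assign a value $V$ to each type of component such that no rule increases $b+\sum_C V(C)$, where $C$ runs over the current components. This quantity is initially 0. It follows that $t\le gG+dD+O(1)$ at all times, which proves both termination and the bound.

i) Here $\varepsilon=1-\frac32g$. Let
$$V(P_1)=-\varepsilon,\qquad V(P_2)=V(P_3)=2g-1,\qquad V(S_{hij})=0.$$
The conditions for the answer 1 are immediate, as are those for Rules 1 and 2. For the answer 0, Rules 4, 6, and 7 hold with equality. Rule 3 requires $-g/2\le2g-1$, which is $g\ge2/5$. Rule 5 requires $-g/2\le0$, and Rule 8 requires $\frac72g-2\le0$.

ii) and iii) Here $\varepsilon=(2-2g)/3$ and $\varepsilon=(3-2g)/5$, respectively. In both cases
$$1/3\le g\le\varepsilon\le1/2,\qquad 1-2g-\varepsilon\le0,\qquad 2-2g-3\varepsilon\le0.$$
Let
$$V(P_1)=-\varepsilon,\qquad V(P_2)=1-2g-\varepsilon,$$
$$V(P_3)=V(P_4)=V(S_{110})=V(X_2)=1-g-2\varepsilon,$$
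$$V(X_1)=V(J_0)=1-g-\varepsilon,\qquad V(J_1)=2-2g-3\varepsilon,$$
and let all other values be 0. Note that $V(P_2)\le0$ and $V(J_1)\le0$.

Consider first the rules common to both algorithms. For the answer 0, Rules 3, 4, 9, 11, and 14 hold with equality. Rules 1, 2, and 10 follow from $g\ge1/3$, and Rules 5, 12, and 13 follow from $V(P_2)\le0$. For the answer 1, Rules 1, 2, 5, 10, and 11 hold with equality. Rules 3, 9, 12, and 13 reduce to $g\le\varepsilon$, Rule 4 to $g\ge0$, and Rule 14 to $g+\varepsilon\le1$.

In case ii), Rule 15 requires $V(J_1)\le0$ and $3-6g-2\varepsilon=(5-14g)/3\le0$. Both hold.

In case iii), Rules 16, 17, and 19 follow from $V(P_2)\le0$ and $V(J_1)\le0$. Rule 18 requires $3-5g-3\varepsilon=(6-19g)/5\le0$. Rule 20 requires $2-2g-3\varepsilon\le0$ for the answer 0 and $3-2g-5\varepsilon\le0$ for the answer 1. All of these hold, the last one with equality. $\square$

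## 3. AN ADVERSARY STRATEGY FOR QUERIES OF ARBITRARY SIZE

From now on the classification and the live sets are maintained by the adversary, who keeps the following invariant.

**(I1)** Every input that agrees with the classification and has an essential object in each live set is consistent with all answers given so far.

The learner cannot stop while some object $v$ is unclassified. Indeed, live sets have at least two objects. So we may declare all other unclassified objects essential and still choose the status of $v$ freely. At the end, therefore, $L$ is empty, $G=n-k$, and $D=k$.

A query containing an object classified as essential is answered by 1. From any other query we delete the objects classified as non-essential, and we answer 0 if nothing remains. Such answers only increase $t$. It is therefore enough to consider nonempty queries of unclassified objects.

We say that $(g_0,d_0)$ can be *enforced* if, for every $n$, every strategy has an input on which it asks at least $g_0(n-k)+d_0k$ queries. In that case no prices with $g<g_0$ and $d<d_0$ are achievable, since they are exceeded on this input by at least $n\cdot\min\{g_0-g,d_0-d\}$.

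We first record the easy range. The argument is essentially that of Fischer, Klasner, and Wegener (1997, Section 3).

**Proposition 1:** $d^*(g)=1$ for $g\ge1$, and $d^*(g)=2$ for $1/2\le g<1$.

**Proof:** Individual testing and the pair strategy give the upper bounds. If all objects are essential, each must be asked individually, so $d^*(g)\ge1$.

It remains to enforce $(1,2)$. The adversary answers 0 to a single free object. It answers 1 to a larger set of free objects and makes that set live. Any other query contains a bound object, which is classified as essential, and the answer is 1. The live sets stay disjoint, and $t\ge G+2D+|L|$ holds at all times. $\square$

The next adversary does not resolve overlaps when they arise. It classifies objects as essential only in response to queries of size 1.

**Theorem 2:** Let $0\le g\le1/2$ and
$$f(g)=\min\left\{3-\tfrac32g,\ \tfrac{10-g}{4}\right\}.$$
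Then $(g,f(g))$ can be enforced against queries of arbitrary size. Consequently, $d^*(g)\ge f(g)$ for $0<g<1/2$, and
$$d^*(g)=3-\tfrac32g\qquad\text{for } 2/5\le g<1/2.$$

**Proof:** The consequences follow from the first statement. If $g<1/2$ and $d<f(g)$, then by continuity $d<f(g_0)$ for some $g_0\in(g,1/2]$, so $(g,d)$ is not achievable. For $g\ge2/5$ we have $f(g)=3-\frac32g$, which matches Theorem 1 i).

Put $\varepsilon=f(g)-2$ and $\pi=2\varepsilon+g-1$. Then $\pi=\min\{1-2g,\ g/2\}$, and
$$0\le\pi\le\varepsilon\le\tfrac12,\qquad \pi\le1-2g,\qquad \pi+2\varepsilon\le1,\qquad \pi+\varepsilon\le1-g. \tag{2}$$
The bounds $\pi\le1-2g$ and $\pi+2\varepsilon\le1$ restate $f(g)\le3-\frac32g$ and $f(g)\le(10-g)/4$. The last bound is their average.

The adversary keeps a second invariant.

**(I2)** Every live set is a pair or a triple, and every triple contains at least two loose objects.

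To *prepare* a bound object $v$ means the following. If $v$ is loose and its triple is not isolated, the other loose object is removed from that triple and becomes free. Otherwise nothing happens. Preparation does not disconnect a component. Afterwards $v$ can be put into a further live set without violating (I2).

A query $Q$ is answered according to the first case that applies. Cases 1–6 concern $|Q|\ge2$.

**Case 1** All objects of $Q$ are free. If $|Q|=2$, answer 0. Otherwise answer 1 and make three objects of $Q$ a live triple.

**Case 2** Two objects $u,v\in Q$ lie in a common live set. Answer 1 and replace that set by $\{u,v\}$.

**Case 3** $Q$ contains two bound objects $u,v$. Answer 1, prepare both, and add the live set $\{u,v\}$.

**Case 4** $Q$ contains a bound object $v$ and two free objects $x,y$. Answer 1, prepare $v$, and add $\{v,x,y\}$.

In the next two cases, $Q=\{v,x\}$ with $v$ bound and $x$ free.

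**Case 5** $v$ is loose, and its live set is not an isolated triple. Answer 0.

**Case 6** Otherwise answer 1 and add $\{v,x\}$.

The remaining cases concern $Q=\{v\}$.

**Case 7** $v$ is free or loose. Answer 0.

**Case 8** $v$ lies in an isolated pair. Answer 1, so that $v$ is essential.

**Case 9** $v$ is an end of a pair $\{u,v\}$ that is not isolated. Answer 0, so that $u$ is essential.

**Case 10** $v$ is the middle object of a component $P_4$. Answer 0, so that both neighbors of $v$ are essential.

**Case 11** $v$ has degree at least 2. Answer 1, so that $v$ is essential.

Each answer 1 is justified by a live subset of $Q$ or by an essential object of $Q$. Each answer 0 classifies all of $Q$ as non-essential. An existing live set can only shrink, or be discarded because it contains an essential object. Hence (I1) is preserved. New triples have at least two loose objects, and an old triple that remains a triple loses a loose object only if it was isolated. Hence (I2) is preserved as well.

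Give a component the weight $\varepsilon$ if it is $P_1$, the weight $\pi$ if it is $P_2$, $P_3$, or $P_4$, and the weight 0 otherwise. Let $W$ be the total weight, and let
$$\Phi=t-gG-(2+\varepsilon)D-|L|-W.$$
Initially $\Phi=0$. At the end $L$ is empty, so it suffices to show that the change $\Delta$ of $\Phi$ is nonnegative in each case. We use (2) throughout.

*Case 1.* We have $\Delta=1-2g$ or $\Delta=0$.

*Case 2.* The number of live sets does not grow, and the component falls into at most two parts. Hence $\Delta\ge1-2\varepsilon\ge0$.

*Case 3.* Both $t$ and $|L|$ grow by 1, so we have to show that $W$ does not grow. Suppose that the new component has positive weight. Since $u$ and $v$ now have degree at least 2, it is $P_3$ or $P_4$, and $\{u,v\}$ is an inner pair of this path. On one side of $\{u,v\}$ there is a single pair. Preparation does not change isolated triples, so this pair was a component $P_1$ before the query. Its weight was $\varepsilon\ge\pi$.

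*Case 4.* The new component contains a triple and has weight 0, so $\Delta\ge0$.

*Case 5.* The component still has at least two live sets. Hence $\Delta\ge1-2g-\pi\ge0$.

*Case 6.* If the new component is a path, the old one was a shorter path, whose weight was at least as large. Otherwise the new weight is 0. Hence $\Delta\ge0$.

*Case 7.* We have $\Delta\ge1-g-\varepsilon\ge0$.

*Case 8.* We have $\Delta=1-(2+\varepsilon)+1+\varepsilon=0$.

For Cases 9 and 11, consider an object of degree at least 2 that is classified as essential. By (I2), each set discarded with it contains at most one other object that lies in a further live set. So each discarded set gives rise to at most one of the remaining components.

*Case 9.* Let $s\ge2$ be the degree of $u$. Let $w$ be the weight of the old component and $w'$ the total weight of the at most $s-1$ components that remain of it. Then
$$\Delta=s-1-g-\varepsilon+w-w'.$$

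- If $s\ge3$, then $\Delta\ge s(1-\varepsilon)-1-g\ge\frac12-g\ge0$.
- If $s=2$ and $P_1$ remains, the old component was $P_3$. Then $\Delta=1-g-2\varepsilon+\pi=0$.
- Otherwise $s=2$ and $w'\le\pi$. Then $\Delta\ge1-g-\varepsilon-\pi\ge0$.

*Case 10.* All four pairs are discarded, and $\Delta=1-g-2(2+\varepsilon)+4+\pi=0$.

*Case 11.* Let $s\ge2$ be the degree of $v$, and let $w'$ be the total weight of the at most $s$ remaining components. Then $\Delta\ge s-1-\varepsilon-w'$.

- If $s\ge3$, then $\Delta\ge s(1-\varepsilon)-1-\varepsilon\ge2-4\varepsilon\ge0$.
- If $s=2$, two copies of $P_1$ cannot remain, since Case 10 would have applied. Hence $w'\le\varepsilon+\pi$ and $\Delta\ge1-2\varepsilon-\pi\ge0$. $\square$

## 4. THE JUMP AT ONE THIRD

A learner who pays less than $1/3$ per non-essential object cannot afford to keep asking triples of free objects. The adversary can exploit this by starting its components from sets of size 4.

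**Theorem 3:** The pair $(1/3,5/2)$ can be enforced against queries of arbitrary size. Hence $d^*(g)\ge5/2$ for all $g<1/3$, whereas $d^*(1/3)\le37/15$.

**Proof:** The upper bound is Theorem 1 iii). For the lower bound we make three changes to the adversary of Theorem 2.

- Invariant (I2) also admits isolated quadruples. Their objects are loose.
- In Case 1 the answer is 0 if $|Q|\le3$. Otherwise it is 1, and four objects of $Q$ become a live quadruple.
- An object of a quadruple is prepared by removing one of the other three objects from the quadruple.

Both invariants are preserved. In particular, Case 6 never applies to an object of a quadruple, because Case 5 applies first.

Let $\nu$ be the number of bound objects, $e_j$ the number of live sets of size $j$, and $i$ the number of isolated pairs. We use the potential
$$\Psi=6t-2(G+\nu)-15D-4e_2-e_3+2e_4-i.$$
It starts at 0 and ends at $6t-2(n-k)-15k$. So it suffices to show that it never decreases.

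Apart from the term $-i$, the contributions to its change are as follows.

- Each query contributes $6$.
- A free object that becomes bound or non-essential contributes $-2$.
- A bound object contributes $2$ if it becomes free, $0$ if it becomes non-essential, and $-13$ if it becomes essential.
- A new pair, triple, or quadruple contributes $-4$, $-1$, or $2$, respectively. A discarded set contributes the opposite amount.
- A triple or quadruple that loses one object contributes $-3$. In particular, a preparation contributes $0$ or $-1$ in total.

Suppose that an object of degree at least 2 becomes essential. A triple discarded with it frees two objects and contributes $1+4=5$. Each new isolated pair meets a discarded pair, and we charge it to that pair. No discarded pair is charged twice. Thus every discarded set contributes at least 3, and at least 4 if it is not charged. In Case 9 the pair $\{u,v\}$ is not charged. In Case 11 with degree 2 at most one set is charged, since otherwise Case 10 would have applied.

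This gives Table 3, where $s\ge2$ is the degree of the object that becomes essential. All entries are nonnegative. $\square$

| Case | lower bound on the change of $\Psi$ |
|---|---|
| 1, answer 0 | $6-6$ |
| 1, answer 1 | $6-8+2$ |
| 2 | $6-2-2$ (at most two objects removed, at most two new isolated pairs) |
| 3 | $6-1-1-4$ |
| 4 | $6-1-4-1$ |
| 5 | $6-2-3$ |
| 6 | $6-2-4$ |
| 7 | $6-3-1$ |
| 8 | $6-13+4+2+1$ |
| 9 | $6-13+4+3(s-1)$ |
| 10 | $6-26+16+4$ |
| 11, $s=2$ | $6-13+4+3$ |
| 11, $s\ge3$ | $6-13+3s$ |

Table 3: Change of the potential $\Psi$.

## 5. CONSEQUENCES FOR THE STATISTICAL AND THE COMBINATORIAL SETTING

Let the objects be essential independently with probability $p$, and put $q=1-p$. An input $x$ with $k$ essential objects has the Shannon code length
$$\ell(x)=-k\log p-(n-k)\log q.$$
Let $R_n(p)$ be the least number such that some strategy asks at most $\ell(x)+R_n(p)$ queries on *every* input $x$. This is the group testing analogue of the minimax pointwise redundancy in source coding (see Drmota and Szpankowski (2004)). With arbitrary yes-no questions it would be smaller than 1.

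Disjoint sets of objects can be treated one after the other. Hence $R_n(p)$ is subadditive in $n$, and $\rho(p)=\lim R_n(p)/n$ exists.

**Theorem 4:** In the ranges listed in Table 4, where $\lambda=\log(q/p)$, the redundancy $\rho(p)$ has the value given there. In particular, it is determined for all $p\in[1/5,1/2]$.

| $\lambda$ | $p$ (rounded) | optimal prices | $\rho(p)$ |
|---|---|---|---|
| $[0,1]$ | $[1/3,\ 1/2]$ | $(1,\ 1+\lambda)$ | $1+\log q$ |
| $[1,\frac32]$ | $[0.2612,\ 1/3]$ | $(2-\lambda,\ 2)$ | $2+\log p$ |
| $[\frac32,\frac74]$ | $[0.2292,\ 0.2612]$ | $(\frac12,\ \frac12+\lambda)$ | $\frac12+\log q$ |
| $[\frac74,2]$ | $[1/5,\ 0.2292]$ | $(\frac{6-2\lambda}5,\ \frac{6+3\lambda}5)$ | $\frac15(6+2\log p+3\log q)$ |
| $[\frac{32}{15},\frac{13}6]$ | $[0.1822,\ 0.1856]$ | $(\frac13,\ \frac13+\lambda)$ | $\frac13+\log q$ |

Table 4: The optimal worst case redundancy per object.

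**Proof:** By definition, $\rho(p)$ is the least $r$ for which the prices $(r-\log q,\ r-\log p)$ are achievable. These points form the line $d-g=\lambda$, and the prices in Table 4 lie on it.

They are achieved by individual testing in the first row, by the pair strategy in the next two rows, by Algorithm A in the fourth, and by Algorithm C in the fifth. No pair that is smaller in both coordinates is achievable. This follows from Proposition 1 for the first two rows, from Theorem 2 for the next two, and from Theorem 3 for the last. $\square$

In the combinatorial setting with $k=\alpha n$, the prices $(g,d)$ guarantee $g(1-\alpha)+d\alpha+o(1)$ queries per object. For the pair strategy the main term is $(1+3\alpha)/2$. We show that no other achievable prices give a better guarantee on an interval of densities below $1/3$.

**Theorem 5:** If $4/13\le\alpha\le1/3$, then all achievable prices $(g,d)$ satisfy
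$$g(1-\alpha)+d\alpha\ge\frac{1+3\alpha}2.$$
For every $\alpha<5/19$, this inequality is violated by prices that are achievable with queries of size at most 3.

**Proof:** The second statement follows by substituting the prices $(1/3,37/15)$ of Theorem 1 iii).

For $g\ge1/2$, the first statement follows from Proposition 1. For $g<1/2$ it suffices to show that
$$d-2\ge\tfrac94\left(\tfrac12-g\right), \tag{3}$$
because $\frac94\alpha\ge1-\alpha$. On the intervals $[2/5,1/2)$, $[1/3,2/5]$, and $[5/18,1/3)$, the right side of (3) is at most $9/40$, $3/8$, and $1/2$, respectively. By Theorems 2 and 3, the left side is at least $1/4$, $2/5$, and $1/2$.

For $g<5/18$ we use (1). Since $2^{-5/18}+2^{-5/2}>1$, we have $\kappa(5/18)>5/2$. Moreover, $\kappa'(g)=-2^{-g}/(1-2^{-g})<-4$ on $(0,5/18]$. Hence (3) holds there too. $\square$

At $n=4k$, the pair strategy asks $3.5k+O(1)$ queries in the worst case. The general bound $\log\binom nk+0.255k+O(\log k)$ of Allemann (2013) also gives about $3.5k$. Algorithm C asks at most $\frac{52}{15}k+O(1)\approx3.467k$ queries, without being told $k$.

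## 6. DISCUSSION

The trade-off is now known exactly for $g\ge2/5$, and in this range queries with more than three objects give no advantage. Overlapping queries turn out to be manageable for the adversary. It can store them as a graph with pendant triples, and only paths of at most four pairs need a correction in the potential.

We have not determined $d^*(g)$ for $1/3\le g<2/5$. In Case 3 our adversary gives up a loose object of each triple that it prepares. Against Algorithms B and C it may be better to keep these objects, but then triples with fewer than two loose objects have to be analyzed. It would also be interesting to know whether the jumps at $g=1$, $1/2$, and $1/3$ are followed by one at $g=1/4$.

Finally, our adversaries choose $k$ during the game. The lower bounds therefore concern guarantees that hold for all $k$ simultaneously. They do not bound the number of queries of a learner who is told $k$, and they do not settle the conjecture of Hu, Hwang, and Wang.
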